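# On the gap between the $P_2'$ and $P_2$-properties in the semidefinite linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chandrashekaran, Parthasarathy and Vetrivel proved that the $P_2'$ and $P_2$-properties coincide for the Stein transformation $S_A$ when $A$ is normal. They asked whether normality is needed, and conjectured the equivalence for all Z-transformations on the real $n\times n$ symmetric matrices. We show that both statements are true exactly when $n\le 2$. For every $n$, the equivalence holds for monotone Z-transformations and for $S_A$ with $A$ of rank one, and a Z-transformation with the $P_2'$-property has the P-property. We also measure the gap. If $S_A$ has the $P_2'$-property, then $S_{A/\sqrt3}$ has the $P_2$-property. The largest dimension-free bound on the numerical radius of $A$ that ensures the $P_2$-property of $S_A$ is $1/\sqrt2$. For general Z-transformations the gap grows at least logarithmically with $n$.

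*AMS classification:* 90C33, 15A60

*Keywords:* Semidefinite linear complementarity problem, $P_2$-property, $P_2'$-property, Stein transformation, Z-transformation, numerical radius

## 1. Introduction

Let $S^n$ be the space of real symmetric $n\times n$ matrices with the inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$, and let $S^n_+$ be its positive semidefinite cone. For a linear map $L:S^n\to S^n$ and $Q\in S^n$, the semidefinite linear complementarity problem $SDLCP(L,Q)$ asks for an $X$ with

$$X\in S^n_+,\qquad L(X)+Q\in S^n_+,\qquad \langle X,L(X)+Q\rangle=0.$$

Gowda and Song [5] introduced the $P_2$-property, which guarantees a unique solution for every $Q$. It was studied further in [6,12], with particular attention to three transformations attached to $A\in\mathbb R^{n\times n}$:

(i) the Lyapunov transformation $L_A(X)=AX+XA^T$;

(ii) the multiplicative transformation $M_A(X)=AXA^T$;

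(iii) the Stein transformation $S_A(X)=X-AXA^T$.

The first and the third are Z-transformations in the sense of Gowda and Tao [7].

Chandrashekaran, Parthasarathy and Vetrivel [2] introduced the weaker $P_2'$-property. They proved that it is equivalent to $P_2$ for $L_A$, for $M_A$, and for $S_A$ with $A$ normal, and left the case of nonnormal $A$ open [2, Remark 5.1]. They also conjectured that a Z-transformation with the $P_2'$-property has the $P_2$-property or, failing that, the P-property [2, Section 6].

Later, Jeyaraman and Vetrivel [9] studied a Jordan-algebraic version of $P_2'$ and its relation to copositivity for normal Z-transformations, Lyapunov-like transformations and cone invariant transformations. Song and Shin [13] characterized the monotonicity of $S_A$ and examined a nonnormal $2\times2$ example with the $P_2'$-property. Yang and Yuan [14] characterized global unique solvability over second-order cones, of which $S^2_+$ is one. To our knowledge, the Stein problem and the $P_2$ conjecture of [2] have remained open.

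In this article we settle these questions and estimate how far apart the two properties can be.

(a) A Z-transformation with the $P_2'$-property has the P-property. It has the $P_2$-property if it is monotone or if $n\le2$ (Theorems 3.2 and 3.3). The monotone case contains the Lyapunov and Stein theorems of [2].

(b) The two properties are equivalent for all $S_A$ with $A\in\mathbb R^{n\times n}$ of rank at most $r$ if and only if $n\le2$ or $r\le1$. For every $n\ge3$, the $P_2'$-property of $S_A$ does not even imply uniqueness of solutions (Theorems 4.3 and 4.4).

(c) If the numerical radius of $A$ is at most $1/\sqrt2$, then $S_A$ has the $P_2$-property. No larger constant works in all dimensions (Theorems 5.1 and 5.4). For $P_2'$, any numerical radius below $1$ suffices.

(d) For $\Phi=M_A$, the $P_2'$-property of $I-3\Phi$ implies the $P_2$-property of $I-\Phi$. For general maps $\Phi$ preserving $S^n_+$, no constant independent of $n$ can take the place of $3$ (Theorems 5.1 and 5.5).

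### 1.1. Preliminaries

The notation $X\succeq0$ ($X\preceq0$) means that $X$ is symmetric and positive (negative) semidefinite. We write $\|A\|$ for the spectral norm, $\|A\|_F$ for the Frobenius norm and $\rho(A)$ for the spectral radius. The numerical radius is

$$w(A)=\max\{|z^*Az|: z\in\mathbb C^n,\ \|z\|=1\}.$$

The symbol $I$ denotes an identity matrix or an identity transformation.

**Definition 1.1.** A linear map $L:S^n\to S^n$

(i) has the *P-property* if $XL(X)=L(X)X\preceq0$ implies $X=0$;

(ii) has the *$P_2$-property* if $X,Y\succeq0$ and $(X-Y)L(X-Y)(X+Y)\preceq0$ imply $X=Y$;

(iii) has the *$P_2'$-property* if $X\succeq0$ and $XL(X)X\preceq0$ imply $X=0$;

(iv) has the *GUS-property* if $SDLCP(L,Q)$ has exactly one solution for each $Q\in S^n$;

(v) is *monotone* if $\langle X,L(X)\rangle\ge0$ for all $X\in S^n$;

(vi) is a *Z-transformation* if $X,Y\succeq0$ and $\langle X,Y\rangle=0$ imply $\langle L(X),Y\rangle\le0$.

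Taking $Y=0$ shows that $P_2\Rightarrow P_2'$, and $P_2\Rightarrow$ GUS by [5]. If $\Phi(S^n_+)\subseteq S^n_+$, then $I-\Phi$ is a Z-transformation.

#### 1.1.1. Compressions

An *isometry* is a matrix $U\in\mathbb R^{n\times k}$, $k\ge1$, with $U^TU=I$. The corresponding *compression* of $L$ is

$$L_U(D)=U^TL(UDU^T)U,\qquad D\in S^k.$$

In particular, $(S_A)_U=S_{U^TAU}$. For $X=UDU^T$ we have $XL(X)X=UDL_U(D)DU^T$. Every nonzero $X\succeq0$ has this form with $D$ positive definite. Hence

$$L\text{ fails }P_2'\iff L_U(D)\preceq0\text{ for some isometry }U\text{ and some }0\ne D\succeq0.\tag{1}$$

#### 1.1.2. The positive part

Every $W\in S^n$ is uniquely $W_+-W_-$ with $W_\pm\succeq0$ and $W_+W_-=0$. Section 5 uses two classical results. The first is the Daleckii–Krein formula for a function that equals $\max(t,0)$ near the spectrum of $W$.

**Theorem 1.1** [1, Theorem V.3.3]. *Let $W=\operatorname{Diag}(w_i)$ be nonsingular. For every $F\in S^n$,*

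$$\lim_{s\to0}\frac{(W+sF)_+-W_+}{s}=\Omega_W(F),\qquad \Omega_W(F)_{ij}:=\frac{\max(w_i,0)+\max(w_j,0)}{|w_i|+|w_j|}\,F_{ij}.$$

**Theorem 1.2** [8, Chapter IX]. *The largest eigenvalue of the Hilbert matrix $\big(1/(p+q-1)\big)_{p,q=1}^m$ tends to $\pi$ as $m\to\infty$.*

## 2. The $P_2$ and GUS-properties

Gowda, Song and Ravindran [6] described the $P_2$-property through congruences and principal subtransformations. We need the following variant of their reduction.

**Lemma 2.1.** *If $L$ fails the $P_2$-property, then there are an isometry $U\in\mathbb R^{n\times k}$, a nonsingular $D\in S^k$ and $G\in S^k_+$ such that*

$$L_U(D)=-GDG.\tag{2}$$

**Proof.** Let $X\ne Y$ violate the $P_2$-property. Write $X+Y=RR^T$ with $R$ of full column rank. The kernel of $X+Y$ lies in the kernels of $X$ and $Y$, so $X-Y=R\Delta R^T$ for some symmetric $\Delta\ne0$. Put $E=R^TL(X-Y)R$.

By hypothesis $R\Delta ER^T\preceq0$, and therefore $\Delta E\preceq0$. In particular, $\Delta$ and $E$ commute. After multiplying $R$ on the right by an orthogonal matrix, we have $\Delta=\operatorname{Diag}(d_i)$ and $E=\operatorname{Diag}(e_i)$ with $d_ie_i\le0$.

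Keep only the $k$ indices with $d_i\ne0$. Write the matrix formed by the corresponding columns of $R$ as $UT$, with $U$ an isometry and $T$ invertible. Set

$$D=T\operatorname{Diag}(d_i)T^T,\qquad G=T^{-T}\operatorname{Diag}\big(\sqrt{-e_i/d_i}\big)T^{-1}.$$

Then $UDU^T=X-Y$ and $L_U(D)=T^{-T}\operatorname{Diag}(e_i)T^{-1}=-GDG$. $\square$

The next lemma gives two ways to produce multiple solutions. The second is the usual normal map reformulation of a complementarity problem.

**Lemma 2.2.** *Under either of the following conditions, $L$ has neither the GUS-property nor the $P_2$-property.*

(i) *There are $D\in S^n$, $y,z\in\mathbb R^n$ and $\lambda,\mu\ge0$ with*

$$L(D)=\lambda yy^T-\mu zz^T,\qquad y^TDz=0,\qquad y^TDy<0<z^TDz.$$

(ii) *$L=I-\Phi$, and $\Phi(W'_+-W_+)=W'-W$ for some distinct $W,W'\in S^n$.*

**Proof.** It suffices to find $X_1,X_2,Y_1,Y_2\succeq0$ with

$$X_1\ne X_2,\qquad X_1Y_1=X_2Y_2=0,\qquad L(X_1-X_2)=Y_1-Y_2.$$

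Indeed, $X_1$ and $X_2$ then both solve $SDLCP(L,Y_1-L(X_1))$, and

$$(X_1-X_2)L(X_1-X_2)(X_1+X_2)=-X_1Y_2X_1-X_2Y_1X_2\preceq0.$$

In case (i), put

$$D_1=\frac{(Dz)(Dz)^T}{z^TDz},\qquad D_2=-\frac{(Dy)(Dy)^T}{y^TDy},\qquad R=D-D_1+D_2.$$

Then $D_1,D_2\succeq0$, $D_1y=D_2z=0$ and $Ry=Rz=0$. Thus $R_+$ and $R_-$ also annihilate $y$ and $z$. Take $X_1=D_1+R_+$, $X_2=D_2+R_-$, $Y_1=\lambda yy^T$ and $Y_2=\mu zz^T$. These satisfy $X_1-X_2=D\ne0$ and the other requirements.

In case (ii), take $X_1=W'_+$, $Y_1=W'_-$, $X_2=W_+$ and $Y_2=W_-$. Here $X_1\neq X_2$ because $\Phi(X_1-X_2)\ne0$. $\square$

## 3. Z-transformations

For a Z-transformation, the $P_2'$-property also gives information about indefinite matrices.

**Lemma 3.1.** *Let $L$ be a Z-transformation with the $P_2'$-property. If $W\in S^n$ and $W_+L(W)W_+\preceq0$, then $W_+=0$.*

**Proof.** For $v$ in the range of $W_+$ we have $\langle W_-,vv^T\rangle=0$, so $v^TL(W_-)v\le0$. Thus $W_+L(W_-)W_+\preceq0$, and

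$$W_+L(W_+)W_+=W_+L(W)W_++W_+L(W_-)W_+\preceq0.$$

The $P_2'$-property gives $W_+=0$. $\square$

This proves the weaker alternative in the conjecture of [2].

**Theorem 3.2.** *Every Z-transformation with the $P_2'$-property has the P-property.*

**Proof.** Suppose $XL(X)=L(X)X\preceq0$. Diagonalizing $X$ and $L(X)$ simultaneously, we get $X_+L(X)X_+\preceq0$ and $X_-L(-X)X_-\preceq0$. Lemma 3.1, applied to $X$ and to $-X$, yields $X_+=X_-=0$. $\square$

**Theorem 3.3.** *Let $L$ be a Z-transformation on $S^n$. If $L$ is monotone or $n\le2$, then $L$ has the $P_2$-property if and only if it has the $P_2'$-property.*

**Proof.** Suppose that $L$ has $P_2'$ but not $P_2$. Take $U,D,G$ from Lemma 2.1 and put $W=UDU^T$. If $W$ were semidefinite, then (2), applied to $D$ or to $-D$, would contradict (1). So $W$ is indefinite. Next,

$$\langle W,L(W)\rangle=-\|G^{1/2}DG^{1/2}\|_F^2.$$

If this were zero, then $L_U(D)=0$, and hence $W_+L(W)W_+=0$. Lemma 3.1 would give $W_+=0$, which is false. Therefore $\langle W,L(W)\rangle<0$, and $L$ is not monotone.

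If $n\le2$, then $W=\alpha uu^T-\beta vv^T$ with $u,v$ orthonormal and $\alpha,\beta>0$. Lemma 3.1, applied to $W$ and to $-W$, gives $u^TL(W)u>0>v^TL(W)v$. Hence $\langle W,L(W)\rangle>0$, a contradiction. $\square$

**Remark 3.1.** Theorem 3.3 contains Theorems 3.3 and 5.1 of [2]. If the Lyapunov transformation of $A$ has the $P_2'$-property, then testing with $X=xx^T$ gives $x^TAx>0$ for $x\neq0$, so the transformation is monotone. If $A$ is normal and $S_A$ has the $P_2'$-property, then $\|A\|=\rho(A)<1$ by Lemma 4.1 below, so $S_A$ is monotone.

## 4. The Stein transformation $S_A$

Gowda and Parthasarathy [4] proved that the P-property of $S_A$ amounts to $\rho(A)<1$. The $P_2'$-property asks the same of every compression.

**Lemma 4.1.** *$S_A$ has the $P_2'$-property if and only if $\rho(U^TAU)<1$ for every isometry $U$. In particular, it has the $P_2'$-property when $w(A)<1$.*

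**Proof.** Let $B=U^TAU$. Suppose $\rho(B)<1$, $D\succeq0$ and $S_B(D)\preceq0$. Then $0\preceq D\preceq B^jD(B^T)^j$ for all $j$, so $D=0$.

Conversely, suppose $Bz=\lambda z$ with $z\ne0$ and $|\lambda|\ge1$. The real matrix $D=zz^*+\bar zz^T$ is nonzero and positive semidefinite, and $S_B(D)=(1-|\lambda|^2)D\preceq0$.

The equivalence now follows from (1). The last assertion holds because $\rho(B)\le w(B)\le w(A)$. $\square$

**Theorem 4.2.** *If $A\in\mathbb R^{n\times n}$ has rank at most one, then the $P_2'$ and $P_2$-properties are equivalent for $S_A$.*

**Proof.** Suppose that $S_A$ has $P_2'$ but not $P_2$, and take $U,D,G$ from Lemma 2.1. Changing $U$ by an orthogonal factor, we may assume $G=\operatorname{Diag}(g_i)$ with $g_i\ge0$. Write $U^TAU=cb^T$ and $\gamma=b^TDb$. Equation (2) becomes

$$(1+g_ig_j)D_{ij}=\gamma c_ic_j.$$

Since $D\ne0$, we have $\gamma\ne0$. Put $\kappa_i=b_ic_i$. Substituting for $D$ in $\gamma=b^TDb$ gives

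$$1=\sum_i\kappa_i\varphi_i,\qquad\text{where }\ \varphi_i=\sum_j\frac{\kappa_j}{1+g_ig_j}.\tag{3}$$

Let $\kappa^+=\sum_i\max(\kappa_i,0)$, $\kappa^-=\sum_i\max(-\kappa_i,0)$ and $M=\max(\kappa^+,\kappa^-)$. The principal submatrix of $cb^T$ with a nonempty index set $J$ has the eigenvalue $\sum_{i\in J}\kappa_i$. Hence $M<1$ by Lemma 4.1.

The difference of any two of the numbers $0,\varphi_1,\dots,\varphi_k$ has the form $\pm\sum_j\theta_j\kappa_j$ with all $\theta_j\in[0,1]$. This is because the functions $g\mapsto1/(1+gg_j)$ are all nonincreasing on $[0,\infty)$, with values in $[0,1]$. Every such difference is therefore at most $M$ in absolute value.

Let $\alpha\le0\le\beta$ be the smallest and the largest of these numbers. By (3),

$$1\le\kappa^+\beta-\kappa^-\alpha\le M(\beta-\alpha)\le M^2<1,$$

a contradiction. $\square$

The equivalence breaks down in the first case not covered by Theorems 3.3 and 4.2.

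**Theorem 4.3.** *For every $n\ge3$ there is $A\in\mathbb R^{n\times n}$ of rank two with $w(A)<1$ such that $S_A$ has the $P_2'$-property but has neither the GUS-property nor the $P_2$-property.*

**Proof.** For $n=3$, let

$$A=\sqrt{\frac{27}{28}}\begin{pmatrix}1&0&0\\0&0&2\\0&0&0\end{pmatrix}.$$

For $x\in\mathbb C^3$ we have $\big||x_1|^2+2\bar x_2x_3\big|\le\|x\|^2$. Thus $w(A)\le\sqrt{27/28}$, and $S_A$ has the $P_2'$-property by Lemma 4.1. Now take

$$D=\begin{pmatrix}7056&-857&-1330\\-857&-5745&126\\-1330&126&-2121\end{pmatrix},\qquad y=\begin{pmatrix}2\\2\\1\end{pmatrix},\qquad z=\begin{pmatrix}2\\1\\2\end{pmatrix}.$$

Then

$$ADA^T=\frac{27}{28}\begin{pmatrix}D_{11}&2D_{13}&0\\2D_{13}&4D_{33}&0\\0&0&0\end{pmatrix}=\begin{pmatrix}6804&-2565&0\\-2565&-8181&0\\0&0&0\end{pmatrix},$$

and so

$$S_A(D)=\begin{pmatrix}252&1708&-1330\\1708&2436&126\\-1330&126&-2121\end{pmatrix}=791\,yy^T-728\,zz^T.$$

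Moreover $Dy=(11068,-13078,-4529)^T$ and $Dz=(10595,-7207,-6776)^T$. Hence

$$y^TDz=0,\qquad y^TDy=-8549,\qquad z^TDz=431,$$

and Lemma 2.2(i) applies. For $n>3$, pad $A,D,y,z$ with zeros. $\square$

We can now answer the questions of [2].

**Theorem 4.4.** *Let $1\le r\le n$.*

(i) *The $P_2'$ and $P_2$-properties are equivalent for all Z-transformations on $S^n$ if and only if $n\le2$.*

(ii) *They are equivalent for all $S_A$ with $A\in\mathbb R^{n\times n}$ of rank at most $r$ if and only if $n\le2$ or $r=1$.*

**Proof.** Every $S_A$ is a Z-transformation. Sufficiency follows from Theorems 3.3 and 4.2, and necessity from Theorem 4.3. $\square$

## 5. The size of the gap

### 5.1. Sufficient conditions for the $P_2$-property

For Stein transformations, a fixed rescaling restores the implication from $P_2'$ to $P_2$.

**Theorem 5.1.** *Let $A\in\mathbb R^{n\times n}$.*

(i) *If $w(A)\le1/\sqrt2$, then $S_A$ has the $P_2$-property.*

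(ii) *If $S_A$ has the $P_2'$-property, then $S_{tA}$ has the $P_2$-property for $|t|\le1/\sqrt3$.*

**Proof.** Write $A=H+K$ with $H$ symmetric and $K$ skew-symmetric. For $X\in S^n$,

$$\langle X,AXA^T\rangle=\operatorname{tr}(XHXH)-\operatorname{tr}(XKXK)\le(\|H\|^2+\|K\|^2)\|X\|_F^2.\tag{4}$$

(i) Both $\|H\|$ and $\|K\|$ are at most $w(A)$, so $S_A$ is monotone by (4). Apply Lemma 4.1 and Theorem 3.3.

(ii) Lemma 4.1 with $k=1$ gives $\|H\|<1$. If $K\ne0$, choose a unit vector $v$ with $\|Kv\|=\|K\|$ and put $u=Kv/\|K\|$. Then $U=[u\ \ v]$ is an isometry, and Lemma 4.1 gives

$$1>\det(U^TAU)=\det(U^THU)+\|K\|^2>-1+\|K\|^2.$$

Hence $\|H\|^2+\|K\|^2<3$ in all cases. For $|t|\le1/\sqrt3$, the map $S_{tA}$ is monotone by (4) and has the $P_2'$-property by Lemma 4.1. Theorem 3.3 finishes the proof. $\square$

### 5.2. Triangular truncation

The proof of Theorem 5.1(i) passes through monotonicity, which the $P_2$-property does not require. We shall see that its constant is nevertheless optimal, even for the GUS-property. We use the link between the matrix absolute value and triangular truncation, which is classical in operator theory; see Kato [10], Davies [3], and Kwapień and Pełczyński [11].

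Index the matrices in $S^N$ by $0,\dots,N-1$. Let $\Pi:S^N\to S^N$ keep the entries with $i+j\le N-1$ and replace the others by zero.

**Lemma 5.2.** *$\Pi$ is a limit of transformations $\Omega_W$ with $W$ nonsingular and diagonal.*

**Proof.** Put $c_i=N-\tfrac12-2i$ and $w_i=\operatorname{sgn}(c_i)\,\tau^{|c_i|}$ with $\tau>1$. The number $c_i+c_j=2N-1-2(i+j)$ is never zero, and it is positive exactly when $i+j\le N-1$. As $\tau\to\infty$, the $(i,j)$ multiplier in Theorem 1.1 tends to $1$ if $c_i+c_j>0$, and to $0$ otherwise. $\square$

Let $h=2\pi/N$. For integers $0\le k<N/2$ define

$$a_k=\sqrt{2/N}\,\big(\cos(kjh)\big)_{j=0}^{N-1},\qquad b_k=\sqrt{2/N}\,\big(\sin(kjh)\big)_{j=0}^{N-1},$$

$$C_k=a_ka_k^T-b_kb_k^T,\qquad T_k=-(a_kb_k^T+b_ka_k^T).$$

The vector $e=a_0/\sqrt2$ and the vectors $a_k,b_k$ with $1\le k<N/2$ form an orthonormal system. Also $C_0=2ee^T$.

**Lemma 5.3.** *For integers $0\le l<k<N/2$,*

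$$\langle C_l,\Pi(T_k)\rangle=\frac1N\left(\cot\frac{\pi(k+l)}N+\cot\frac{\pi(k-l)}N\right).$$

**Proof.** The $(i,j)$ entries of $C_l$ and $T_k$ are $\frac2N\cos(l(i+j)h)$ and $-\frac2N\sin(k(i+j)h)$. For $0\le d\le N-1$ there are $d+1$ pairs $(i,j)$ with $i+j=d$. Hence

$$\langle C_l,\Pi(T_k)\rangle=-\frac2{N^2}\sum_{d=0}^{N-1}(d+1)\big[\sin((k+l)dh)+\sin((k-l)dh)\big].$$

If $\zeta^N=1\ne\zeta$, then $\sum_{d=0}^{N-1}(d+1)\zeta^d=N/(\zeta-1)$. Taking imaginary parts gives

$$\sum_{d=0}^{N-1}(d+1)\sin(pdh)=-\frac N2\cot\frac{\pi p}N\qquad(0<p<N).$$

Apply this with $p=k+l$ and $p=k-l$. $\square$

### 5.3. Sharpness of the numerical radius bound

**Theorem 5.4.** *For every $r>1/\sqrt2$ there are $n$ and $A\in\mathbb R^{n\times n}$ with $A^2=0$ and $w(A)<r$ such that $S_A$ has neither the GUS-property nor the $P_2$-property.*

**Proof.** Fix $\theta$ with $1/(4r^2)<\theta<1/2$.

*Step 1. An off-diagonal block of $\Omega_W$ with norm greater than $\theta$.* By Theorem 1.2, choose $m$ so that the Hilbert matrix of order $m$ has largest eigenvalue greater than $2\pi\theta$. Let $\xi$ be a corresponding unit eigenvector with nonnegative entries. For $N>4m$, put

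$$E=\frac1{\sqrt2}\sum_{p=1}^m\xi_pT_{m+p},\qquad E'=\frac1{\sqrt2}\sum_{q=1}^m\xi_qC_{m+1-q}.$$

Both matrices have Frobenius norm one. By Lemma 5.3,

$$\lim_{N\to\infty}\langle E',\Pi(E)\rangle=\frac1{2\pi}\sum_{p,q=1}^m\xi_p\xi_q\left(\frac1{2m+1+p-q}+\frac1{p+q-1}\right)>\theta.$$

Fix $N$ with $\langle E',\Pi(E)\rangle>\theta$. By Lemma 5.2, fix a nonsingular diagonal $W$ with $\langle E',\Omega_W(E)\rangle>\theta$.

Let $P$ be the orthogonal projection onto $\operatorname{span}\{a_k,b_k:m<k\le2m\}$, and let $P'=I-P$. Then $E\in PS^NP$ and $E'\in P'S^NP'$. Consequently the map

$$\Theta:PS^NP\to P'S^NP',\qquad\Theta(X)=P'\Omega_W(X)P',$$

has largest singular value $\sigma>\theta$. Since $\Omega_W$ is self-adjoint, the adjoint of $\Theta$ is $X\mapsto P\Omega_W(X)P$. A pair of singular vectors therefore gives nonzero $F_1,F_2\in S^N$ with

$$P'\Omega_W(F_1)P'=\sigma F_2,\qquad P\Omega_W(F_2)P=\sigma F_1.\tag{5}$$

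*Step 2. A square-zero matrix.* Let $n=2N$, and put

$$B=\begin{pmatrix}0&P\\P'&0\end{pmatrix},\qquad F=\begin{pmatrix}F_1&0\\0&F_2\end{pmatrix},\qquad V=\begin{pmatrix}W&0\\0&W\end{pmatrix}.$$

Then $B^2=0$ and $\|B\|=1$. For $s>0$ let $D_s=\big((V+sF)_+-V_+\big)/s$. By Theorem 1.1, $D_s$ tends to $D_0=\Omega_W(F_1)\oplus\Omega_W(F_2)$ as $s\to0$. By (5),

$$BD_0B^T=P\Omega_W(F_2)P\oplus P'\Omega_W(F_1)P'=\sigma F.\tag{6}$$

In particular, the range of $F$ lies in the range of $B$, and hence in the kernel of $B$.

*Step 3. An exact identity.* Let $U$ be an isometry with the same range as $F$. Then $BU=0$, the matrix $F_0=U^TFU$ is nonsingular, and $F=UF_0U^T$. By (6),

$$M_s:=U^TBD_sB^TU\longrightarrow\sigma F_0\qquad(s\to0).$$

For small $s$, the matrix $M_s$ is invertible and $F_0M_s^{-1}$ is close to $\sigma^{-1}I$. Let $f$ be the Taylor series of the positive square root at $\sigma^{-1}$, and put $R_s=f(F_0M_s^{-1})$. This real matrix tends to $\sigma^{-1/2}I$. As $F_0$ and $M_s$ are symmetric,

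$$M_sR_s^T=M_sf(M_s^{-1}F_0)=R_sM_s.$$

Hence $R_sM_sR_s^T=R_s^2M_s=F_0$.

Since $\sigma^{-1/2}<2r$, we can fix such an $s>0$ with $\|R_s\|<2r$. Define $A=UR_sU^TB$. Then $A^2=0$, $\|A\|<2r$ and $AD_sA^T=F$. The last identity says that

$$A\big((V+sF)_+-V_+\big)A^T=(V+sF)-V\ne0.$$

By Lemma 2.2(ii), $S_A$ has neither the GUS-property nor the $P_2$-property.

Finally, write $z\in\mathbb C^n$ as $z_1+z_2$, with $z_1$ in the complex range of $A$ and $z_2$ orthogonal to it. Since $A^2=0$,

$$|z^*Az|=|z_1^*Az_2|\le\tfrac12\|A\|\,\|z\|^2.$$

Thus $w(A)<r$. $\square$

**Remark 5.1.** For this $A$, the transformation $S_{A/r}$ has the $P_2'$-property by Lemma 4.1. So the constant $1/\sqrt3$ in Theorem 5.1(ii) cannot be replaced by any number greater than $1/\sqrt2$.

### 5.4. General Z-transformations

For $\Phi=M_A$, Theorem 5.1(ii) says that the $P_2'$-property of $I-3\Phi$ implies the $P_2$-property of $I-\Phi$. For general cone-preserving maps, no dimension-free statement of this kind holds.

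**Theorem 5.5.** *For every sufficiently large $n$ there is a linear map $\Phi$ with $\Phi(S^n_+)\subseteq S^n_+$ such that $I-tΦ$ has the $P_2'$-property for $0\le t\le\frac17\log n$, while $I-\Phi$ has neither the GUS-property nor the $P_2$-property.*

**Proof.** Use the notation of Section 5.2 with $N=n$, and let $C=I+\sum_{1\le k<n/2}T_k$. The matrices $T_k$ have mutually orthogonal ranges and nonzero eigenvalues $\pm1$. Hence $0\preceq C\preceq2I$.

We have $e^T\Pi(I)e\ge0$, and $\cot x-1/x$ is bounded on $(0,\pi/2]$. So Lemma 5.3 with $l=0$ gives

$$e^T\Pi(C)e\ge\frac1n\sum_{1\le k<n/2}\cot\frac{\pi k}n=\frac1\pi\log n+O(1).$$

For large $n$ this exceeds $\frac27\log n$. By Lemma 5.2 and Theorem 1.1, there are $W$ and $s>0$ such that

$$\gamma:=\frac1s\,e^T\big((W+sC)_+-W_+\big)e>\frac27\log n.$$

Define $\Phi(X)=\gamma^{-1}(e^TXe)\,C$. This map preserves $S^n_+$ and sends $(W+sC)_+-W_+$ to $sC\ne0$. By Lemma 2.2(ii), $I-\Phi$ has neither the GUS-property nor the $P_2$-property.

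Suppose that $t\ge0$ and that $I-t\Phi$ fails $P_2'$. By (1), there are an isometry $U$ and a nonzero $D\succeq0$ with

$$D\preceq t\gamma^{-1}(v^TDv)\,U^TCU,\qquad v=U^Te.$$

This forces $v^TDv>0$. Evaluating both quadratic forms at $v$ gives

$$1\le t\gamma^{-1}(Uv)^TC(Uv)\le2t/\gamma.$$

Hence $t\ge\gamma/2>\frac17\log n$. $\square$

## 6. Concluding remarks

The implication $P_2'\Rightarrow P_2$ holds for all Z-transformations on $S^n$, and likewise for all Stein transformations, exactly when $n\le2$. The implication $P_2'\Rightarrow P$ holds for Z-transformations in every dimension. For Stein transformations, $1/\sqrt2$ is the exact dimension-free numerical radius threshold for both the $P_2$-property and the GUS-property.

Two quantitative questions are not settled here. Let $t_*$ be the supremum of the numbers $t>0$ such that, in every dimension, the $P_2'$-property of $S_A$ implies the $P_2$-property of $S_{tA}$. Theorem 5.1 and Remark 5.1 give $1/\sqrt3\le t_*\le1/\sqrt2$, but we have not determined $t_*$. We also do not know whether the order $\log n$ in Theorem 5.5 is the largest possible.
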